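# The Minimax Regret of Learning Many Unknown Oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner selects $m$ of $K$ reward channels in each of $T$ rounds. The channels follow oscillators with unknown amplitudes, phases, and frequencies. For one or two oscillators, Jayraj, Goyal, and Goyal (2026) bound regret by $O((A+\sigma\sqrt{\log T})\sqrt{T\log T})$, where $A$ bounds the amplitudes and $\sigma$ is the noise scale. We show that, for any number of oscillators and sufficiently long horizons, the minimax regret at fixed confidence has order $\sigma\sqrt{mKT\log T}$. Amplitude enters only through an additive term that is polylogarithmic in $T$. The learning rule runs in polynomial time and allows resonant, equal, and faint signals. For one oscillator, the minimax regret is $(4/\pi+o(1))\sigma\sqrt{T\log T}$.

## 1 Introduction

Many signals rotate at once, and a decision maker can collect reward from only a few of their coordinates. Each signal is an *oscillator*, with its own strength, position, and rotation speed. An ignored signal keeps turning. A signal seen only at favorable moments can be confused with an *alias*, another rotation that agrees at those moments. The cost of this uncertainty is *regret*, the reward lost against the best selection in every round.

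Jayraj, Goyal, and Goyal (2026) introduced this problem. Their Theorem 2 gives square-root regret, up to logarithms, for one or two oscillators. Its leading term grows with signal strength, and it exceeds their lower bound by a factor of order $\log T$. They leave many competing signals open.

Table 1 shows our results. The rate is set by faint signals, whose frequency must be found among about $T$ possibilities. Following a signal that has been found is cheaper.

**Table 1.** Leading regret terms at fixed confidence and long horizons. Constants are omitted except in the first entry of the last column.

| Setting | Earlier upper bound | Earlier lower bound (in expectation) | Minimax regret, this paper |
|---|---|---|---|
| One oscillator | $(A+\sigma\sqrt{\log T})\sqrt{T\log T}$ | $\sigma\sqrt T$ | $(4/\pi+o(1))\sigma\sqrt{T\log T}$ |
| Two oscillators | $(A+\sigma\sqrt{\log T})\sqrt{T\log T}$ | none stated | $\sigma\sqrt{T\log T}$ |
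| $m$ of $K$ channels | see Section 2 | none stated | $\sigma\sqrt{mKT\log T}$ |

## 2 Related work

**Recurring rewards.** The model and its geometric questions come from Jayraj et al. (2026). Their rule holds a fitted model while a confidence check permits, and otherwise runs SquareCB (Foster and Rakhlin, 2020). We use a different rule. For integer periods, Chen et al. (2025) combine a Fourier stage with a confidence-bound stage. Section 7 uses the classical periodogram search (Rife and Boorstyn, 1974).

**General reward classes.** For rewards in $[0,1]$, Qin and Zhang (2026) obtain semi-bandit regret $\widetilde O(\sqrt{mKT\log|\mathcal F|})$ over a class $\mathcal F$. Here $\log|\mathcal F|$ has order $K\log T$. With a separate regression oracle for each oscillator, their reduction gives $\widetilde O(K\sqrt T)$. Our bound improves the dependence on the channels by $\sqrt{K/m}$ and scales with the noise instead of the reward range. For general classes, scaling with the noise involves the eluder dimension (Jia et al., 2024).

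**Borrowed tools.** Optimism over least-squares confidence sets, analyzed by counting uncertain rounds, follows Russo and Van Roy (2013). Our volume argument adapts the elliptical potential method (Abbasi-Yadkori et al., 2011) to a group. Its logarithm of an inverse density resembles Chang's (2002) lemma. We use the inequality of Nazarov (1993), and pass to discrete samples by the component-counting method of Friedland and Yomdin (2013). The general lower bound uses the second-moment method for signal detection (Ingster and Suslina, 2003).

## 3 Many signals share a few measurements

Identify the plane with $\mathbb C$ and write $\langle u,\zeta\rangle=\operatorname{Re}(\bar u\zeta)$. Oscillator $j\in\{1,\dots,d\}$ has state
$$x_j(t)=z_je^{\mathrm i\omega_jt},\qquad |z_j|\le A,\qquad \omega_j\in\mathbb T=\mathbb R/2\pi\mathbb Z .$$
Its *coordinates* are $\langle u,x_j(t)\rangle$ for $u\in\{1,\mathrm i\}$. Each coordinate is the mean reward of $\kappa\in\{1,2\}$ arms, so there are $K=2\kappa d$ arms. Their labels are known.

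In round $t\in[T]=\{1,\dots,T\}$, the learner chooses a set $S_t$ of $m\le K/2$ arms and sees their individual rewards. Given the past and the learner's current random choices, each selected noise is centered and $\sigma$-sub-Gaussian. With arm means $\mu_i(t)$, regret is
$$R_T=\sum_{t=1}^T\Big\{\max_{|S|=m}\sum_{i\in S}\mu_i(t)-\sum_{i\in S_t}\mu_i(t)\Big\}.$$
The two models of Jayraj et al. are $(d,\kappa,m)=(1,2,2)$ and $(2,1,2)$.

The learner knows $A>0$, $\sigma\ge0$, $T\ge2$, and a failure probability $\delta\le1/2$. Put
$$n=\frac{mT}K,\qquad \Lambda=\log\frac{KT}\delta,\qquad \ell=\log\frac{K\Lambda}\delta,\qquad D=\log\frac{eK}m .$$
The letters $c,C$ denote positive absolute constants that may change between uses, and $\asymp$ means equality up to such constants.

For independent $N(0,\sigma^2)$ noise, the *minimax regret* $\mathcal R_\delta(T)$ is the infimum of the numbers $r$ for which some policy has $\Pr\{R_T\le r\}\ge1-\delta$ on every instance.

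## 4 How often an oscillator can surprise

Fix an oscillator $x$ of amplitude $a>0$, a coordinate $u$, and an accuracy $w\in[a/T,10a]$. Every other nonzero oscillator has the form $x(t)e^{g(t)}$, where
$$g=(\alpha,\psi,\nu)\in G=\mathbb R\times\mathbb T^2,\qquad g(t)\equiv\alpha+\mathrm i(\psi+\nu t)\pmod{2\pi\mathrm i}.$$
We take $\operatorname{Im}g(t)\in(-\pi,\pi]$ and call $\nu$ the frequency of $g$. Model errors thus form a group. Measure them in round $t$ by
$$\Gamma_t(\zeta)=\langle u,x(t)\zeta\rangle^2+aw|\zeta|^2,\qquad \|g\|_t^2=\min_{k\in\mathbb Z}\Gamma_t(g(t)+2\pi\mathrm ik).$$
The first summand is the linearized error on coordinate $u$. The second represents occasional readings of the other coordinate.

**Theorem 1 (Few surprises).** *Let $\gamma\ge1$ and $\beta\ge w^2$, and let $E\subseteq[T]$ have $N\ge1$ elements. Suppose each $t\in E$ has a witness $h_t\in G$ with*
$$\|h_t\|_t\ge w/\gamma,\qquad \max_{s\in E,\,s<t}\|h_t\|_s\le\gamma w,\qquad \sum_{s\in E,\,s<t}\|h_t\|_s^2\le\beta .$$
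*Then $N\le C_\gamma(\beta/w^2)\log(eT/N)$, where $C_\gamma$ depends only on $\gamma$.*

A witness is an error that was hidden earlier and is visible now. Translating by it nearly preserves the set of plausible errors, so each surprise removes a fixed share of that set's volume. The theorem holds at every frequency and for every set of rounds. This matters because competing oscillators determine when each signal is observed.

## 5 Search, swap, and test

**Keep a list for each oscillator.** Let $\mathcal N$ contain the oscillators whose amplitude is a positive multiple of $A/(4T)$ up to $A$, whose phase is a multiple of $\pi/(8T)$, and whose frequency is a multiple of $\pi/(8T^2)$. Then $|\mathcal N|=O(T^4)$. Each oscillator has a shrinking list $\mathcal C$ of *candidates*, initially $\mathcal N$.

In round $t$, let $\bar a$ be the largest candidate amplitude and $W$ the diameter of $\{y(t):y\in\mathcal C\}$. The *width* of a coordinate is the difference between its largest and smallest candidate values.

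**Occasionally read the other coordinate.** A state error of size $W$ has a nonlinear effect of order $W^2/\bar a$. When the chosen coordinate has width $V$, define the *risk*
$$r=\max\{V,\,W^2/\bar a\}\le4\bar a .$$
Swapping to the other coordinate costs $O(\bar a)$. A swap with probability $r/(8\bar a)$ therefore costs $O(r)$ on average. Until the signal has been found, the swap probability is $1/2$.

**Test twice.** The first test must protect against all of $\mathcal N$, so its threshold grows with $\log T$. On rounds of small risk, the candidates make few substantially different predictions. A second test uses only those rounds, and its threshold grows with $\log\log T$.

## 6 The learning rule and matching bounds

**Algorithm 1. Optimism with swaps**

Replace $\sigma$ by $\max\{\sigma,A\Lambda^2/\sqrt n\}$ and set $w_0=\sigma\Lambda^2/\sqrt n$. Every oscillator starts in *search*. The absolute constants $C_1,C_2,C_3$ are fixed in Appendix C.

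In each round, select the $m$ arms with the largest optimistic values $\max_{y\in\mathcal C}\langle u,y(t)\rangle$. An oscillator with a selected arm is *visited*. For each visited oscillator:

1. Let $u$ be its widest selected coordinate and $r$ the corresponding risk. Set $p=1/2$ during search and $p=r/(8\bar a)$ afterward. A visit after search is *fine* if $r\le w_0$.
2. With probability $1-p$, let $v=u$. Otherwise let $v$ be the other coordinate. If $v$ is not selected, exchange one of this oscillator's selected arms for an arm carrying $v$.
3. After the round is played, record one reward from coordinate $v$. Let $L(y)$ be the squared loss of candidate $y$ on all recorded rewards, and $L'(y)$ its loss on the fine visits.
4. Delete candidates with $L>\min_{\mathcal C}L+C_1\sigma^2\Lambda$. From the remaining list, delete those with $L'>\min_{\mathcal C}L'+C_3\sigma^2\ell$.
5. End the search permanently once the number $k$ of visits satisfies $k\min\{\bar a^2,\sigma^2\}\ge C_2\sigma^2\Lambda$.

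The running time is polynomial in $K$ and $T$.

**Theorem 2 (Regret for any number of oscillators).** *On every instance, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le C\min\Big\{\sigma\sqrt{mKT\Lambda},\ \sum_j\frac{\sigma^2\Lambda}{|z_j|}\Big\}+C\sigma\sqrt{mKTD\ell}+CAK\Lambda^3. \tag{1}$$
*Here $\sigma$ is the original noise scale, and the sum is infinite if some $z_j=0$. In particular,*
$$R_T\le C\sigma\sqrt{mKT\{\log T+D\log(K/\delta)\}}+CAK\Lambda^3. \tag{2}$$

The first term of (1) pays for search and the second for following the signals. With fixed nonzero amplitudes and the other parameters fixed, regret is $O(\sqrt{T\log\log T})$ at every frequency. Without noise it is polylogarithmic in $T$.

**Proposition 1 (A frequency search floor).** *Let the noise be independent $N(0,\sigma^2)$ and let $n\ge C$. Every policy has an instance on which, with probability at least $1/10$,*
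$$R_T\ge c\min\{AmT,\ \sigma\sqrt{mKT\log n}\}.$$

Fix $\delta<1/10$. Whenever $\log T\ge CD\log K$ and $\sigma\sqrt n\ge A\Lambda^3$, the two results give
$$\mathcal R_\delta(T)=\Theta\big(\sigma\sqrt{mKT\log T}\big),$$
with constants depending only on $\delta$.

## 7 The exact price of one frequency

**Theorem 3 (The constant for one oscillator).** *Let $(d,\kappa,m)=(1,2,2)$. For fixed $A,\sigma>0$ and $\delta\in(0,1)$,*
$$\mathcal R_\delta(T)=\Big(\frac4\pi+o(1)\Big)\sigma\sqrt{T\log T}\qquad\text{as }T\to\infty .$$

A signal can stay hidden for the whole horizon when its amplitude $a$ is just below $\sigma\sqrt{2\log T/T}$. Meanwhile the learner loses $2\sqrt2a/\pi$ per round on average. Resonant signals can lose more per round, but they occupy few frequencies and can be detected earlier.

## 8 Conclusion

At long horizons, unknown rotation multiplies the usual semi-bandit rate $\sigma\sqrt{mKT}$ by $\sqrt{\log T}$, however many oscillators compete. We do not know whether the term $D\log K$ in (2) is needed at shorter horizons. The additive term and the running time have not been optimized, and the rule has not been evaluated experimentally.

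## Appendix A. Proof guide and the lower bounds

This appendix proves both lower bounds. Appendix B proves Theorem 1, Appendix C deduces Theorem 2, and Appendix D completes Theorem 3.

Let $\mathcal L$ be the likelihood ratio of Gaussian observations with predictable means $\mu_i$ against zero means. If $\sum\mu_i^2\le v\sigma^2$ always, then
$$\mathbb E_0\mathcal L^p\le e^{p(p-1)v/2}\qquad(p\ge1). \tag{3}$$
Indeed, $\mathcal L^p$ is the likelihood ratio for the means $p\mu_i$, multiplied by $\exp\{p(p-1)\sum\mu_i^2/(2\sigma^2)\}$.

**Proof of Proposition 1.** Assume $\sigma>0$. Put $N=6400n$, $\tau=\frac1{10}\log N$, and $a=\min\{A,\sigma\sqrt{\tau/N}\}$. Choose $k=\lceil m/\kappa\rceil\le d$ *active* oscillators uniformly. Give them amplitude $a$ and independent uniform phases and frequencies. All other oscillators are zero.

Placing the $m$ selections on the larger coordinates of active oscillators earns $\sqrt2amT/\pi>0.45amT$ in expectation.

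Let $J$ be a uniformly chosen active oscillator, with phase and frequency $\theta$. Let $N_J$ count the learner's pulls of its arms, and let $G_J$ be their total mean reward. The learner's expected reward is $k\,\mathbb EG_J$.

Let $P_0$ draw the same parameters but remove the signal of $J$ from the observations. Under $P_0$, given the other active oscillators, $(J,\theta)$ is uniform and independent of the transcript. Hence
$$\mathbb E_0N_J\le\min\{mT/(d-k+1),\,4T\}\le32n .$$
For the last step, use the first entry if $k\le d/2$. Otherwise $m>K/8$, and the second entry applies. Thus $P_0(N_J>N)\le1/200$.

Stop before the rewards of any round that would bring the pull count above $N$. Let $\mathcal L_\theta$ be the likelihood ratio of the stopped transcript, and let $\theta'$ be an independent copy of $\theta$. Then
$$\mathcal L_\theta\mathcal L_{\theta'}=\mathcal L_+e^X,\qquad X=\sigma^{-2}\sum_i\mu_i^\theta\mu_i^{\theta'},\qquad |X|\le\tau .$$
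The sum runs over pulls of $J$, and $\mathcal L_+$ is the ratio for the summed means.

Over $\theta$, means from different rounds are uncorrelated and each has variance $a^2/2$. A round contains at most four pulls of $J$. Therefore $\mathbb E_0X^2\le\tau^2/N$. By (3) and Cauchy–Schwarz,
$$\mathbb E_0(\mathbb E_\theta\mathcal L_\theta)^2-1=\mathbb E_0[\mathcal L_+(e^X-1)]\le e^{2\tau}\cdot e^\tau\frac{\tau}{\sqrt N}=\tau N^{-1/5}.$$
For large $n$, the stopped transcript laws are consequently within total variation $1/200$. So $P(N_J>N)\le1/100$.

The same orthogonality gives $\mathbb E_0[G_J^2;N_J\le N]\le2a^2N$. Using $|G_J|\le4aT$ and (3), for large $n$ we get
$$\mathbb EG_J\le0.04aT+e^{\tau/2}a\sqrt{2N}\le0.05aT .$$
Hence $\mathbb ER_T\ge0.4amT$. Since $0\le R_T\le2amT$, the event $R_T\ge0.2amT$ has probability at least $1/10$ under the prior, and so on some instance. ∎

**Proof of the lower bound in Theorem 3.** Fix $\eta\in(0,1)$. Take $a^2=2(1-\eta)\sigma^2\log T/T$, which is at most $A^2$ for large $T$. Draw the phase and frequency uniformly.

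Let $c_t=1,0,-1$ when the learner takes two, one, or no horizontal arms. With $f_t=\operatorname{Re}((1+\mathrm i)x(t))$, the regret of the round is $|f_t|-c_tf_t$. The squares of the two selected means sum to $a^2+c_t\operatorname{Re}(x(t)^2)$.

Let $\tau$ be the first $t$ at which $|\sum_{s\le t}c_se^{\mathrm ik\omega s}|>T/\log T$ for $k=1$ or $2$. Under pure noise the actions are independent of $\omega$, so each sum has second moment at most $T$. Chebyshev's inequality at $O(\log T)$ equally spaced times gives $P_0(\tau\le T)\le C\log^3T/T$.

Through round $\min\{\tau,T\}$, inequality (3) applies with $v=2(1-\eta)\log T+4$. Hölder's inequality with exponent $1+\eta$ yields
$$P(\tau\le T)\le CT^{\eta(1-\eta)}\big(\log^3T/T\big)^{\eta/(1+\eta)}\to0,$$
uniformly over policies.

When $\tau>T$, we have $|\sum c_tf_t|\le\sqrt2aT/\log T$. For almost every $\omega$, equidistribution gives $\sum|f_t|=(2\sqrt2/\pi+o(1))aT$. Thus, with probability tending to one,
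$$R_T\ge\big((4/\pi)\sqrt{1-\eta}-o(1)\big)\sigma\sqrt{T\log T}.$$
Let $\eta\downarrow0$. ∎

## Appendix B. Counting surprises

Fix $x,u,w$ as in Section 4. Adding and subtracting minimizing representatives shows that $\|\cdot\|_t$ is symmetric and subadditive, and that
$$\|g+h\|_t^2+\|g-h\|_t^2\le2\|g\|_t^2+2\|h\|_t^2. \tag{4}$$
We also have
$$aw|g(t)|^2\le\|g\|_t^2\le\Gamma_t(g(t))\le\|g\|_t^2\max\{1,\,2\|g\|_t^2/w^2\}. \tag{5}$$
Only the last inequality needs an argument. If the minimum defining $\|g\|_t$ is attained at $k\ne0$, then $\|g\|_t^2\ge\pi^2aw$. Combine this with $\Gamma_t(g(t))\le11a^2|g(t)|^2\le11(a/w)\|g\|_t^2$.

### B.1 Aliases and resonances

**Lemma 1 (Few aliases).** *For nonempty $B\subseteq[T]$, the frequencies $\nu$ with $|\sum_{s\in B}e^{\mathrm i\nu s}|\ge|B|/2$ lie in $CT/|B|$ arcs of length $1/T$.*

*Proof.* The sum is $T|B|$-Lipschitz, so its modulus is at least $|B|/4$ within distance $1/(4T)$ of such a frequency. Its squared modulus integrates to $2\pi|B|$. A maximal $1/(2T)$-separated set of these frequencies therefore has at most $CT/|B|$ elements. ∎

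Say that $B$ *controls* $t\in[T]$ *with factor* $\lambda$ if every affine function $\zeta:\mathbb R\to\mathbb C$ satisfies
$$\Gamma_t(\zeta(t))\le\lambda^2\max_{s\in B}\Gamma_s(\zeta(s)).$$

We use the following theorem of Nazarov (1993). If $f(t)=\sum_{k=1}^4c_ke^{\mathrm i\lambda_kt}$ with real $\lambda_k$, and $F$ is a subset of positive measure of an interval $I$, then
$$\sup_I|f|\le(C|I|/|F|)^3\sup_F|f|. \tag{6}$$
By taking limits, (6) also holds for $f(t)=\operatorname{Re}(\zeta(t)e^{\mathrm i\eta t})$ with $\zeta$ affine and $\eta$ real.

**Lemma 2 (Two groups of rounds).** *Let $1/T\le\rho\le1/2$. The terms of any increasing sequence in $[T]$ can be labelled $0,1,2$, each label depending only on that term and its predecessors, so that:*

1. *At most $5\rho T$ terms have label $0$, and these include the first $\lceil\rho T\rceil+1$ terms.*
2. *For $l=1,2$, the terms preceding the first label $l$ control every term labelled $l$, with factor $\rho^{-C}$.*

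*Proof.* Give the first $\lceil\rho T\rceil+1$ terms label $0$. They span a length of at least $\rho T$. The maximum of an affine $|\zeta|$ on $[0,T]$ is therefore at most $3/\rho$ times its maximum on these terms. This controls the second summand of $\Gamma_t$.

It remains to control $f(t)=\langle u,x(t)\zeta(t)\rangle$. If $T\le2340\rho^{-2}$, use $f^2\le Taw|\zeta|^2$ and give all later terms label $2$.

Otherwise put $Q=\lceil64/\rho\rceil$, so that $\rho T\ge36Q$. Write $x(t)=ze^{\mathrm i\omega t}$. Dirichlet's theorem gives coprime $k,q$ with
$$\omega=\pi k/q+\eta,\qquad 1\le q\le Q,\qquad|\eta|\le\pi/(qQ).$$
On the residue class $r$ modulo $q$ we have $f(t)=\pm f_r(t)$, where
$$f_r(t)=\operatorname{Re}\big(e^{\mathrm i\pi kr/q}\Phi(t)\big),\qquad\Phi(t)=\bar uz\,\zeta(t)e^{\mathrm i\eta t}.$$
Call a class *full* once $\lceil\rho T/q\rceil$ of its elements have appeared. Give a later term label $0$ if its class was not yet full. Give it label $1$ if its class was the only full one, and label $2$ otherwise. At most $2\rho T+q+2\le5\rho T$ terms have label $0$.

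Suppose $|f|\le1$ on the elements that filled class $r$. We claim that $|f_r|\le C\rho^{-3}$ on $[0,T]$. We may assume $f_r$ is not constant.

The functions $f_r\pm1$ are annihilated by $\partial(\partial^2+\eta^2)^2$. On an interval of length $qQ/2$ with midpoint $t_0$, we can write
$$\partial^2+\eta^2=\varphi^{-1}\partial\,\varphi^2\,\partial\,\varphi^{-1},\qquad \varphi(t)=\cos\eta(t-t_0)>0 .$$
By Rolle's theorem, each of $f_r\pm1$ has at most four zeros there. So $F=\{t\in[0,T]:|f_r(t)|\le1\}$ has at most $9+16T/(qQ)\le\rho T/(2q)$ components.

A component containing $i$ elements of the class has length at least $(i-1)q$. Hence $|F|\ge\rho T/2$, and (6) proves the claim.

All terms labelled $1$ lie in the first full class, so the claim and homogeneity control them. Before the first label $2$, two classes $r\ne r'$ are full. Since $|\sin(\pi k(r-r')/q)|\ge2/q$, the bounds on $f_r$ and $f_{r'}$ give $|\Phi|\le Cq\rho^{-3}\le C\rho^{-4}$. This controls every round. ∎

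**Lemma 3 (A small cover).** *Let $\lambda\ge2$, let $B\subseteq[T]$ be nonempty, and let $\mathcal G\subseteq G$. Suppose the frequencies in $\mathcal G$ lie in at most $\lambda$ arcs of length $1/T$, and $\|g\|_s\le\lambda w$ for all $g\in\mathcal G$ and $s\in B$. Then $\mathcal G$ splits into at most $\lambda^C$ parts such that*
$$\Gamma_t\big((g-g')(t)\big)\le w^2/\lambda^2$$
*whenever $g,g'$ share a part and $B$ controls $t$ with factor $\lambda$.*

*Proof.* Split $\mathcal G$ by frequency arc and by phase arcs of length one. This gives at most $7\lambda$ cells. Within a cell, each difference $(g-g')(t)$ is an affine function on $[T]$, because its imaginary part stays in $[-2,2]$.

Fix $g_0$ in a cell. By (5), $\Gamma_s((g-g_0)(s))\le32\lambda^4w^2$ on $B$. The affine functions $(g-g_0)(\cdot)$ therefore lie in a ball of radius $6\lambda^3w$ for the seminorm $\max_t\Gamma_t(\zeta(t))^{1/2}$, with the maximum over controlled rounds. Affine functions form a real space of dimension four. This ball is thus covered by $\lambda^C$ sets of diameter $w/\lambda$. ∎

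### B.2 Proof of Theorem 1

Constants in this proof may depend on $\gamma$. Put $M=Nw^2/\beta\le N$. We may assume that $M$ exceeds a large constant.

Apply Lemma 2 to $E$ with $\rho=N/(10T)$. One nonzero label occurs at least $N/4$ times. Let $E_2=\{t_1<\dots<t_k\}$ be the later half of its occurrences, and let $E_1$ contain all elements of $E$ before $t_1$. Both sets have at least $N/10$ elements, and $E_1$ controls $E_1\cup E_2$ with factor $\rho^{-C}$.

Define
$$\Psi_0(g)=\frac1\beta\sum_{s\in E_1}\|g\|_s^2+\frac1w\max_{s\in E_1}\|g\|_s,\qquad\Psi_i(g)=\Psi_{i-1}(g)+\frac{\|g\|_{t_i}^2}\beta .$$
With $R=M/100$ and Haar measure on $G$, put
$$\Omega=\{\Psi_0\le R\},\qquad Z_i=\int_\Omega e^{-\Psi_i}.$$
By (5), $\Omega$ is a compact neighborhood of zero.

**The final volume is not too small.** For $g\in\Omega$, (5) bounds the average of $|g(s)|^2$ over $E_1$ by $R\beta/(aw|E_1|)\le1$. The average of $\cos\operatorname{Im}g(s)$ is then at least $1/2$. By Lemma 1, the frequencies in $\Omega$ lie in $CT/N$ arcs.

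Apply Lemma 3 with $B=E_1$ and $\lambda=(M+T/N)^C$. Differences within a part satisfy $\Psi_k\le M/\lambda^2+1/\lambda\le1$. So $\lambda^C$ translates of the set $\{\Psi_k\le1\}\subseteq\Omega$ cover $\Omega$, and
$$Z_k\ge(M+T/N)^{-C}|\Omega|. \tag{7}$$

**Each witness removes volume.** Let $h=h_{t_i}$, so that $\Psi_{i-1}(h)\le1+\gamma$. By (4) and subadditivity, each $\Psi_j$ satisfies
$$\Psi_j(g+h)+\Psi_j(g-h)\le2\Psi_j(g)+2\Psi_j(h).$$
Suppose $\Psi_0(g)\le R/4$. Then both $g\pm h$ lie in $\Omega$. One of them, say $g'$, has $\Psi_{i-1}(g')\le\Psi_{i-1}(g)+1+\gamma$. At least one of $\|g\|_{t_i}$ and $\|g'\|_{t_i}$ is $w/(2\gamma)$ or more.

The nonnegative function $F=\mathbf 1_\Omega(e^{-\Psi_{i-1}}-e^{-\Psi_i})$ therefore satisfies
$$F(g)+F(g+h)+F(g-h)\ge c(w^2/\beta)e^{-\Psi_{i-1}(g)}.$$
Integrating over $\{\Psi_0\le R/4\}$ gives
$$Z_{i-1}-Z_i\ge c(w^2/\beta)\big(Z_{i-1}-e^{-R/4}|\Omega|\big).$$
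Since $Z_0\le|\Omega|$ and $k\ge N/10$, iteration yields $Z_k\le2e^{-cM}|\Omega|$.

Comparison with (7) gives $M\le C\log(M+T/N)$, and hence $M\le C\log(eT/N)$. ∎

## Appendix C. The regret guarantee

If Algorithm 1 raises $\sigma$, then $\sigma\sqrt{mKT}=AK\Lambda^2$, and every term of (1) is $O(AK\Lambda^3)$. It therefore suffices to prove (1) for the raised value. That value satisfies
$$Aw_0\le\sigma^2,\qquad A/T\le\sigma/\sqrt T\le\sigma/\sqrt n. \tag{8}$$

Fix one oscillator. Round its amplitude upward and its phase and frequency to the nearest grid values. This gives $x\in\mathcal N$, of amplitude $a\ge|z_j|$, within $A/T$ of the truth on $[T]$. We measure regret using these grid models, at a total additional cost of at most $2mA$.

Below, sums run over this oscillator's visits. "With high probability" means at all times, outside an event of probability $\delta/(10K)$. We use at most five such events per oscillator.

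### C.1 The first test and the search

Let $\varepsilon_t$ be the recorded reward minus $\langle v_t,x(t)\rangle$. Write $\mathbb E_t$ for expectation over the coin of round $t$, and put
$$H_t(\zeta)=\mathbb E_t\min\{\langle v_t,\zeta\rangle^2,\sigma^2\}.$$
Oscillators in its argument are evaluated at time $t$.

**Lemma 4 (Two martingale bounds).** *Let $\zeta_t$ be known before the coin of round $t$, let $b_t=\langle v_t,\zeta_t\rangle$, and fix $\lambda,s>0$. Each of the following holds at all times with probability at least $1-e^{-s}$:*
$$\sum b_t\varepsilon_t\le\lambda\sum b_t^2+\frac{\sigma^2(s+1)}\lambda,\qquad\sum H_t(\zeta_t)\le2\sum b_t^2+2\sigma^2s .$$

*Proof.* By (8), the bias of $\varepsilon_t$ is at most $\sigma/\sqrt T$. The conditional mean of $e^{\xi\varepsilon_t}$ is thus at most $\exp\{\xi^2\sigma^2+1/(2T)\}$. Take $\xi=\lambda b_t/\sigma^2$ for the first claim. For the second, use $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ with $X=\min\{b_t^2/\sigma^2,1\}$. Ville's inequality applies to both resulting supermartingales. ∎

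For $\zeta_t=y(t)-x(t)$ we have $L(y)-L(x)=\sum b_t^2-2\sum b_t\varepsilon_t$. Apply Lemma 4 with $\lambda=1/4$ and a union bound over $\mathcal N$. With high probability,
$$L(y)-L(x)\ge\tfrac14\sum H_t(y-x)-C_1\sigma^2\Lambda\qquad(y\in\mathcal N). \tag{9}$$
This fixes $C_1$. Call the list *regular* if it contains $x$ and every candidate satisfies
$$\sum H_t(y-x)\le8C_1\sigma^2\Lambda. \tag{10}$$
On (9), the first test preserves regularity. In C.1–C.3 we consider only rounds up to whose start the list has always been regular, and we stop all auxiliary sequences afterward.

During search, $H_t(\zeta)\ge\frac12\min\{|\zeta|^2,\sigma^2\}$. Take $C_2$ large relative to $C_1$. When search ends, (10) forces each candidate to satisfy $|y(s)-x(s)|\le\bar a/20$ on at least $95\%$ of the $k$ search visits.

It follows that $\bar a\le20a/19$, and that $|y(s)/x(s)-1|\le1/19$ on those visits. Writing candidates as $y=xe^g$, we obtain from then on:

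- $|\operatorname{Re}g(t)|\le1$, $\ a\le\bar a\le2a$, and $r_t\le5a$.
- The average of $\cos\operatorname{Im}g(s)$ over the search visits exceeds $1/2$, and $k\ge\sigma^2/a^2$. By Lemma 1, the frequencies of these $g$ lie in $CTa^2/\sigma^2$ arcs of length $1/T$.

### C.2 Linearization

Consider a visit after search with $r_t\le w\le10a$. Use the norms of Section 4 with coordinate $u=u_t$. For a candidate $y=xe^g$, the definition of risk gives
$$|\langle u,y(t)-x(t)\rangle|\le w,\qquad|y(t)-x(t)|^2\le2aw. \tag{11}$$

On the rectangle $|\operatorname{Re}\zeta|\le1$, $|\operatorname{Im}\zeta|\le\pi$, we have $|e^\zeta-1|\asymp|\zeta|$ and $|e^\zeta-1-\zeta|\le C|\zeta|^2$. Hence $|g(t)|\le C\sqrt{w/a}$, and
$$|y(t)-x(t)-x(t)g(t)|\le C\sqrt{aw}\,|g(t)| .$$
So $\Gamma_t(g(t))$ is comparable to the quantity $\Delta_t(y)$ below. With (5), this gives
$$\|g\|_t^2\asymp\Delta_t(y):=\langle u,y(t)-x(t)\rangle^2+\frac wa|y(t)-x(t)|^2\le3w^2. \tag{12}$$

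Suppose also that $r_t>w/2$. Then $V>w/2$ or $W^2>aw/2$, so some candidate has $\Delta_t(y)\ge w^2/16$. Moreover $w/(32a)\le p_t\le1/2$. By (11), every candidate then satisfies
$$H_t(y-x)\ge c\min\{1,\sigma^2/(aw)\}\,\Delta_t(y). \tag{13}$$

### C.3 The second test

**Lemma 5 (Noise on fine visits).** *There is an absolute constant $C_3$, independent of the threshold used in the second test, with the following property. With high probability, after each round, every $y$ that was a candidate at its start satisfies*
$$L'(y)-L'(x)\ge c\sum_{\mathrm{fine}}H_t(y-x)-C_3\sigma^2\ell .$$

*Proof.* Put $\rho=e^{-5\ell}$ and $w=\min\{w_0,10a\}$. By (8), $w\ge a/T$. If $\rho<1/T$, then $\Lambda\le6\ell$, and the argument for (9) proves the claim. Assume $\rho\ge1/T$.

For each coordinate $u$, apply Lemma 2 to the fine visits with $u_t=u$. This produces at most four groups and at most $10\rho T$ visits labelled $0$. Each label is known before the coin of its round.

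*Choose representatives.* At the first visit of a group, let $B$ be the earlier fine visits with the same $u$. Then $|B|\ge\rho T$. By (12), all candidates have $\|g\|_s\le Cw$ on $B$.

Their frequencies lie in $C/\rho$ arcs. Indeed, if $a$ exceeds a large multiple of $w_0$, then $|g(s)|\le1$ on $B$ and Lemma 1 applies. Otherwise the search leaves at most $CTa^2/\sigma^2\le CK\Lambda^4\le C/\rho$ arcs.

Lemma 3 with $\lambda=\rho^{-C}$ splits the candidates into $e^{C\ell}$ parts. Choose a representative of each part at this moment.

Let $y$ still be a candidate at a visit $t$ of this group, with representative $y^\sharp$. Then $y^\sharp(t)=y(t)e^\zeta$ with $\Gamma_t(\zeta)\le\rho^2w^2$. In particular $|\zeta|\le\rho\sqrt{w/a}$. Using (11), at time $t$ we have
$$|y^\sharp-y|\le C\rho\sqrt{aw},\qquad|\langle u,y^\sharp-y\rangle|\le|\langle u,x\zeta\rangle|+|y-x||\zeta|+Ca|\zeta|^2\le C\rho w .$$

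*Bound the remainder.* Set $\tilde y(t)=y^\sharp(t)$ on group visits and $\tilde y(t)=x(t)$ on visits labelled $0$. While $y$ is a candidate, write
$$\langle v_t,y(t)-x(t)\rangle=\tilde b_t+e_t,\qquad\tilde b_t=\langle v_t,\tilde y(t)-x(t)\rangle .$$
Set $e_t=0$ after $y$ is deleted. The preceding bounds and (11) give
$$e_t^2\le C\chi_t\big(w^2+aw\,\mathbf 1\{v_t\ne u_t\}\big),$$
where $\chi_t=1$ on label $0$ and $\chi_t=\rho^2$ otherwise.

The right side does not depend on $y$. Since $p_t\le w/(8a)$, its conditional means sum to at most $C\rho Tw_0^2\le C\rho K\Lambda^4\sigma^2$. Therefore $\sum\mathbb E_te_t^2\le C\sigma^2$. By Markov's inequality, with high probability $\sum e_t^2\le C\sigma^2/\Lambda$ for all $y$.

Apply Lemma 4 to $e_t$ with $\lambda=\Lambda$ and $s=C\Lambda$, and take a union bound over $\mathcal N$. With high probability, $\sum e_t\varepsilon_t\le C\sigma^2$ for all $y$.

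*Bound the representatives.* Number the representatives of each group. For each number, the sequence equal to $y^\sharp(t)-x(t)$ on that group and zero elsewhere is predictable. Unused numbers get the zero sequence.

Apply Lemma 4 to these $e^{C\ell}$ sequences with $\lambda=1/16$, and add over the four groups. With high probability,
$$\sum\tilde b_t\varepsilon_t\le\tfrac1{16}\sum\tilde b_t^2+C\sigma^2\ell,\qquad\sum H_t(\tilde y-x)\le2\sum\tilde b_t^2+C\sigma^2\ell .$$
Since $(\tilde b+e)^2\ge\tilde b^2/2-e^2$, we obtain
$$L'(y)-L'(x)\ge\tfrac38\sum\tilde b_t^2-C\sigma^2\ell .$$
The inequality $H_t(y-x)\le2H_t(\tilde y-x)+2\mathbb E_te_t^2$ completes the proof. ∎

Use this $C_3$ in the algorithm. On the stated events, the second test never deletes $x$. By induction the list is always regular, and every candidate also satisfies
$$\sum_{\mathrm{fine}}H_t(y-x)\le C\sigma^2\ell. \tag{14}$$

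### C.4 Proof of Theorem 2

Every list contains its grid model. The optimistic selection therefore loses at most the sum of the widths of its arms. This is at most $4V$ per visited oscillator, and a swap costs at most $2a$ more.

**Search.** Each search visit costs at most $10\bar a$. If search continues after $k\ge C_2\Lambda$ visits, then $a\le\bar a\le\sigma\sqrt{C_2\Lambda/k}$. An oscillator with $k_j$ search visits thus contributes at most
$$CA\Lambda+C\min\{\sigma\sqrt{\Lambda k_j},\ \sigma^2\Lambda/a\}. \tag{15}$$
Since $\sum_jk_j\le mT$, Cauchy–Schwarz bounds the total by the first and last terms of (1).

**After search.** Because $\mathbb E_te^{\mathbf 1\{v_t\ne u_t\}}\le e^{2p_t}$, with high probability there are at most $2\sum p_t+C\Lambda$ swaps. The oscillator's remaining regret is therefore at most $5\sum r_t+CA\Lambda$.

Put $\epsilon=\sigma\sqrt{D\ell/n}$. Over all oscillators, visits with $r_t\le\epsilon$ contribute at most $\epsilon mT$ to $\sum r_t$.

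Sort the other visits by $u_t$ and by layers $w/2<r_t\le w$, where $w\in2^{\mathbb Z}w_0$. A nonempty layer has $a/T\le\epsilon<w\le10a$. By C.2, each of its visits has a candidate with $\Delta_t\ge w^2/16$. That candidate was also present at all earlier visits.

By (8), (10), and (12)–(14), these candidates are witnesses for Theorem 1, with an absolute $\gamma$ and
$$\beta=C\sigma^2\ell\quad(w\le w_0),\qquad\beta=C\Lambda(\sigma^2+aw)\quad(w>w_0).$$
In both cases $\beta\ge10aw\ge w^2$. Let $N$ be the size of the layer.

If $w=s\epsilon\le w_0$, Theorem 1 gives
$$N\le C\frac{\sigma^2\ell}{w^2}\log\Big(e+\frac{Tw^2}{\sigma^2\ell}\Big)\le\frac{Cn\log(es)}{s^2}.$$
The products $wN$ over these layers sum to at most $C\epsilon n$.

If $w>w_0$, it gives $wN\le C\Lambda^2(\sigma^2/w+A)$. There are $O(\log T)$ such layers, and they sum to at most $C\sigma\sqrt n+CA\Lambda^3$.

Adding over coordinates and oscillators gives $C\epsilon mT+CAK\Lambda^3$, which proves (1). Finally, (2) follows from $D\log\Lambda\le D^2+\Lambda$ and $D\le2\log(K/\delta)$. ∎

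## Appendix D. Attaining the constant

We prove the upper bound in Theorem 3. All asymptotic estimates are uniform over instances. Put $h=\lceil T/\log T\rceil$.

**Separate strong signals.** Run Algorithm 1 with failure probability $\delta/2$, and work on its success event. For large $T$, it does not raise $\sigma$. If its search ends within $h$ rounds, let it run to the horizon. By (15) and the rest of C.4, regret is then $O(\sigma\sqrt{T\log\log T})$.

Otherwise the true amplitude $a$ satisfies
$$a\le A':=\sigma\sqrt{C_2\Lambda/h}=O(\sigma\log T/\sqrt T).$$
Any $h$ rounds then cost $O(\sigma\sqrt T)$. Restart the clock and continue as follows.

**Search the periodogram.** Play one arm from each coordinate, which gives complex observations $Z_s$. Use a grid of $\lceil2\pi T\log T\rceil$ equally spaced frequencies.

Call a grid point $\nu$ *resonant* if $k\nu$ is within $\log^2T/T$ of $2\pi\mathbb Z$ for some $1\le k\le\log T$. There are $O(\log^4T)$ resonant points. Put $\theta_\nu=0$ at these points and $\theta_\nu=\sqrt{\log T}$ elsewhere. Let $b=(\log T)^{1/4}$.

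At each multiple $t$ of $h$, raise an alarm and stop this stage if some grid point satisfies
$$\Big|\sum_{s\le t}Z_se^{-\mathrm i\nu s}\Big|\ge(\theta_\nu+2b)\sigma\sqrt{2t}.$$

The noise part of one such sum exceeds $y\sigma\sqrt{2t}$ in modulus with probability $e^{-y^2}$. Let $\nu_0$ be the grid point nearest $\omega$. By a union bound, with probability $1-o(1)$, all noise parts are at most $(\theta_\nu+b)\sigma\sqrt{2t}$, and those at $\nu_0$ are at most $b\sigma\sqrt{2t}$. Work on this event.

Let $t$ be the last check without an alarm, or zero if there is none. The signal part at $\nu_0$ has modulus $(1-o(1))at$, so
$$at\le(1+o(1))(\theta_{\nu_0}+3b)\sigma\sqrt{2T}.$$
Regret through $t$ equals $\sqrt2a\sum_{s\le t}|\cos(\omega s+\phi)|$ for some phase $\phi$. If $\nu_0$ is resonant, this is $o(\sigma\sqrt{T\log T})$.

Otherwise, for each fixed $k\ge1$,
$$\Big|\sum_{s\le t}e^{\mathrm ik\omega s}\Big|=O(T/\log^2T)=o(h).$$
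Approximating $|\cos|$ uniformly by trigonometric polynomials shows that the sum of absolute cosines is $(2/\pi+o(1))t$. Regret through $t$ is thus at most $(4/\pi+o(1))\sigma\sqrt{T\log T}$. The stage lasts at most $h$ further rounds.

**Finish on a short list.** An alarm at $\nu$ means that its signal part has modulus at least $\sigma\sqrt h$. That modulus is also at most $\pi A'/\operatorname{dist}(\nu,\omega)$. Hence
$$\operatorname{dist}(\nu,\omega)\le\frac{\pi A'}{\sigma\sqrt h}=O(\log^{3/2}T/T).$$
The oscillators with such a frequency and amplitude at most $A'$ are approximated on $[T]$, within $\sigma/\sqrt T$, by $O(\log^5T)$ models.

Use their greedy schedules, together with the uniform rule, as experts choosing between the horizontal and vertical pairs. For two actions, rewards in $[0,1]$, and $N$ experts including the uniform one, Exp4 has expected regret $O(\sqrt{T\log N})$ against every expert (Auer et al., 2002, Theorem 7.1).

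Feed Exp4 the indicator that the first selected reward is positive. For an arm of mean $\mu$, this indicator has mean
$$\frac12+\frac{\mu}{\sigma\sqrt{2\pi}}+O\big((A'/\sigma)^3\big),$$
and $T(A'/\sigma)^3=o(1)$. The expert nearest the truth loses $O(\sigma\sqrt T)$. The expected regret of this stage is therefore $O(\sigma\sqrt{T\log\log T})$. By Markov's inequality, its regret is $o(\sigma\sqrt{T\log T})$ with probability $1-o(1)$.

The total failure probability is at most $\delta/2+o(1)$. Together with Appendix A, this proves Theorem 3. ∎
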